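# Adaptive Realizable Regression from Two Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit realizable regression under the absolute loss over a countable class $\mathcal F$ with prior $\pi$. Van der Hoeven [2026] showed that an estimator which knows neither the noise variance $v$, the range $B$, nor the confidence level $\delta$ can guarantee, with probability at least $1-\delta$,

$$\mathbb E_X[|\widehat f(X)-f^\star(X)|]\le C\sqrt{\frac{v\,\Gamma}{n}}+\frac{CB\,\Gamma}{n},$$

where $\Gamma$ is $\log(1/(\pi(f^\star)\delta))$ plus a doubly logarithmic term. His proof couples two online learners and combines the regret theorem of Squint+L with three martingale bounds. We prove the same guarantee from Bernstein's inequality for i.i.d. variables and a union bound. A minimum-distance tournament is run on about $\log n$ finite subsets of $\mathcal F$, and then once more on the winners. Since the tournament has no parameters, adaptation to $v$, $B$ and $\delta$ requires no argument. We also give a short, independent proof for the original two-learner estimator, which uses a single exponential moment and imports no regret theorem.

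## 1 Introduction

Let $D_n=\{(X_t,Y_t)\}_{t=1}^n$ consist of independent copies of a pair $(X,Y)$ with $|Y|\le B$. Let $\mathcal F$ be a finite or countably infinite class of functions with values in $[-B,B]$ that contains $f^\star(x)=\mathbb E[Y\mid X=x]$. The error of a function $g$ and the average noise variance are

$$d(g)=\mathbb E_X[|g(X)-f^\star(X)|],\qquad v=\mathbb E[(Y-f^\star(X))^2].$$

The learner receives only $D_n$, $\mathcal F$ and a prior $\pi$ on $\mathcal F$. We want one estimator $\widehat f$ such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$d(\widehat f)\le C\sqrt{\frac{v\,\Gamma(f^\star)}{n}}+\frac{CB\,\Gamma(f^\star)}{n},\qquad \Gamma(f)=\log\frac{1+\log n}{\pi(f)\,\delta},\tag{1}$$

where $C$ is an absolute constant.

This guarantee is the main result (Theorem 2) of van der Hoeven [2026], where $v$ is written $\mathbb E_X[\sigma(X)]$. That theorem has $\log(Bn)$ in place of $\log n$, and we read it with the normalization $B\ge1$. Some normalization is needed there, since a change of units could otherwise make its $\Gamma$ zero or undefined. We prove (1) for all $B>0$, and for $B\ge 1$ it implies the bound as printed.

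The difficulty in (1) is that the appropriate penalty for a function of small prior mass depends on the unknown $v$ and $B$. The original proof leaves this to Squint+L [Mhammedi et al., 2019], which mixes over learning rates, clips its losses and restarts. Our observation is that no penalty is needed. It is enough to know $\Gamma(f^\star)$ within a constant factor, and the bound is trivial when $\Gamma(f^\star)>n$. This leaves about $\log n$ guesses. Choosing among them on fresh data costs $\log\log n$, which (1) already allows.

**Contributions.** We give two proofs, neither of which uses the other.

- **A proof by selecting twice.** Theorem 2 obtains (1), under the same assumptions and from the same inputs as the original, by two applications of one elementary lemma. It uses no online learning, martingales or estimates of $v$ and $B$. The estimator belongs to $\mathcal F$, and the same proof covers misspecified classes.
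- **A direct proof for the original estimator.** Theorem 3 establishes (1) for the two-learner algorithm itself. One exponential moment replaces the three concentration lemmas of the original proof. The regret inequality it needs involves only one fixed learning rate, and we derive it from the definition of Squint+L.

**Related Work** Li and Jun [2025] obtained variance-adaptive bounds for finite classes with known range, with complexity $\log(n|\mathcal F|/\delta)$. Van der Hoeven [2026] added priors, countable classes and unknown range. His is the only earlier proof of (1) that we know.

Our selection rule is not new. Minimum-distance estimation of this kind goes back to Yatracos [1985, 1989]. The criterion we use is that of Baraud and Maillard [2025], who study it in expectation under a fixed design, and inequality (3) below is their Lemma 1. Closest to our first proof is Li, Han and Jun [2026], who establish variance-adaptive oracle inequalities for this estimator under random design. Our Lemma 1 should be regarded as a crude version of their result. Selecting among preliminary estimators by tests on held-out data is also classical [Devroye and Lugosi, 2001, Hengartner and Wegkamp, 2001, Birgé, 2006]. What we add is that these tools, applied to subsets of doubly exponential size, already give all of (1).

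In the second proof, the two losses and the cancellation between them are due to van der Hoeven [2026]. Combining second-order regret with an exponential moment follows Koolen et al. [2016] and Wintenberger [2017].

**Notation** Logarithms are natural, $\operatorname{sign}(0)=0$, and $\mathbb E_t$ denotes expectation given $D_{t-1}$. We may assume that $\pi(f^\star)>0$ and discard all functions of prior mass zero. We list $\mathcal F$ in order of nonincreasing prior mass and break all ties by this list. Every $g$ with values in $[-B,B]$ satisfies

$$\mathbb E[(g(X)-Y)^2]=v+\mathbb E[(g(X)-f^\star(X))^2]\le v+2B\,d(g).\tag{2}$$

## 2 Algorithm

For a sample $S$ of size $m$ and a finite set of functions $\mathcal G$, define

$$T(g,h)=\frac1m\sum_{(x,y)\in S}(g(x)-y)\operatorname{sign}(g(x)-h(x)),\qquad \operatorname{Select}(\mathcal G,S)=\operatorname*{argmin}_{g\in\mathcal G}\ \max_{h\in\mathcal G}T(g,h).$$

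The score $T(g,h)$ is large when the labels deviate from $g$ in the direction of $h$. The winner of the tournament is the function whose worst score is smallest.

> **Algorithm 1: Two Tournaments**
>
> **Input** $D_n$, $\mathcal F$, $\pi$. If $n=1$, return the first function of $\mathcal F$.
>
> Let $S_1$ be the first $\lfloor n/2\rfloor$ observations and $S_2$ the others.
>
> **for** $k=0,\dots,K=\lceil\log n\rceil$ **do**
>
> - Let $\mathcal F_k$ be the first $\lfloor\exp(e^k)\rfloor$ functions of $\mathcal F$, or all of them if there are fewer.
> - Set $g_k=\operatorname{Select}(\mathcal F_k,S_1)$.
>
> **Output** $\widehat f=\operatorname{Select}(\{g_0,\dots,g_K\},S_2)$

One lemma handles both stages.

**Lemma 1.** *Let $\mathcal G$ be a fixed nonempty finite set of functions with values in $[-B,B]$, and let $S$ be an i.i.d. sample of size $m$. For every $L>0$, with probability at least $1-2|\mathcal G|^2e^{-L}$, the function $\widehat g=\operatorname{Select}(\mathcal G,S)$ satisfies*

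$$d(\widehat g)\le 7\min_{g\in\mathcal G}d(g)+4\varepsilon,\qquad\text{where}\quad \varepsilon=\sqrt{\frac{2vL}{m}}+\frac{5BL}{m}.$$

*Proof.* Fix $g,h\in\mathcal G$ and put $s=\operatorname{sign}(g-h)$. Pointwise,

$$|g-f^\star|\ \ge\ (g-f^\star)s\ =\ |g-h|+(h-f^\star)s\ \ge\ |g-f^\star|-2|h-f^\star|.$$

Since $\mathbb E[T(g,h)]=\mathbb E[(g(X)-f^\star(X))s(X)]$, this gives

$$d(g)-2d(h)\le\mathbb E[T(g,h)]\le d(g).\tag{3}$$

The summands of $T(g,h)$ lie in $[-2B,2B]$, and by (2) their variance is at most $v+2Bd(g)$. By Bernstein's inequality (Appendix A), with probability at least $1-2e^{-L}$,

$$|T(g,h)-\mathbb E[T(g,h)]|\le\sqrt{\frac{2(v+2Bd(g))L}{m}}+\frac{3BL}{m}\le\frac{d(g)}2+\varepsilon,$$

where we used $\sqrt{4Bd(g)L/m}\le d(g)/2+2BL/m$. Take a union bound over all pairs. On the resulting event, every $g\in\mathcal G$ satisfies

$$\tfrac12d(\widehat g)-2d(g)-\varepsilon\ \le\ T(\widehat g,g)\ \le\ \max_hT(\widehat g,h)\ \le\ \max_hT(g,h)\ \le\ \tfrac32d(g)+\varepsilon.$$

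Rearranging proves the lemma. □

## 3 Prior-Dependent Second-Order Bounds

It remains to check that one of the sets $\mathcal F_k$ has the right size.

**Theorem 2.** *For every prior $\pi$, $n\ge1$ and $\delta\in(0,1)$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$d(\widehat f)\le250\sqrt{\frac{v\,\Gamma(f^\star)}{n}}+\frac{4800\,B\,\Gamma(f^\star)}{n}.$$

*Proof.* Write $\Gamma=\Gamma(f^\star)$. Since $d(\widehat f)\le2B$, the claim is trivial if $\Gamma>n$. It is also trivial if $n=1$, because then either $\widehat f=f^\star$, or $\pi(f^\star)\le\frac12$ and $\Gamma\ge\log2$. So assume that $n\ge2$ and $\Gamma\le n$, and note that $\Gamma\ge\log(1+\log 2)>\frac12$.

Let $k=\lceil\log\Gamma\rceil$, so that $0\le k\le K$ and $\Gamma\le e^k\le3\Gamma$. At most $1/\pi(f^\star)\le e^\Gamma$ functions have prior mass $\pi(f^\star)$ or more. Hence

$$f^\star\in\mathcal F_k,\qquad|\mathcal F_k|\le e^{3\Gamma},\qquad K+1\le2(1+\log n)\le 2e^{\Gamma}\le e^{3\Gamma}.$$

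Apply Lemma 1 with $L=10\Gamma$ to $\mathcal F_k$ and $S_1$. Apply it again, conditionally on $S_1$, to $\{g_0,\dots,g_K\}$ and $S_2$. The total failure probability is at most $4e^{6\Gamma-10\Gamma}\le e^{-\Gamma}\le\delta$. Both samples have size at least $n/3$. Therefore, with $\varepsilon=\sqrt{60v\Gamma/n}+150B\Gamma/n$, the two applications give

$$d(g_k)\le4\varepsilon\qquad\text{and}\qquad d(\widehat f)\le7d(g_k)+4\varepsilon\le32\varepsilon.\qquad\square$$

This completes the proof of (1). The quantities $v$, $B$ and $\delta$ occur only in the analysis, and the algorithm uses the prior only to order $\mathcal F$.

### 3.1 Example application

**Misspecified classes and covers.** Lemma 1 does not require $f^\star\in\mathcal F$. Let $n\ge2$, fix any $f\in\mathcal F$, and run the proof above with $\Gamma=\Gamma(f)$. Then $f\in\mathcal F_k$, and the first stage gives $d(g_k)\le7d(f)+4\varepsilon$. Thus, with probability at least $1-\delta$,

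$$d(\widehat f)\le49\,d(f)+250\sqrt{\frac{v\,\Gamma(f)}{n}}+\frac{4800\,B\,\Gamma(f)}{n}.$$

In particular, $\mathcal F$ may be a countable $1/n$-cover, in supremum norm, of a larger class that contains $f^\star$. The approximation term is then at most $49/n$. This is the situation in the generalized linear model example of van der Hoeven [2026, Section 3.1].

## 4 The Two-Learner Estimator

The original theorem names a particular estimator, and we now prove (1) for that estimator too. Two copies $\mathcal A$ and $\mathcal B$ of Squint+L with prior $\pi$ play distributions $p_t^A$ and $p_t^B$ on $\mathcal F$. With

$$f_t=\sum_fp_t^A(f)f,\qquad q_t=\sum_fp_t^B(f)\operatorname{sign}(f_t(X_t)-f(X_t)),$$

they receive the losses

$$\ell_t^A(f)=(f(X_t)-Y_t)\,q_t,\qquad\ell_t^B(f)=-(f_t(X_t)-Y_t)\operatorname{sign}(f_t(X_t)-f(X_t)).$$

The output is $\bar f=\frac1n\sum_{t=1}^nf_t$.

The original analysis bounds each regret by a square root, and then controls two random sums and a martingale term separately. We instead fix one learning rate in the analysis and keep the regrets and their squares in the same exponent.

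**Theorem 3.** *For every prior $\pi$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$d(\bar f)\le112\sqrt{\frac{v\,\Gamma(f^\star)}{n}}+\frac{6400\,B\,\Gamma(f^\star)}{n}.$$

*Proof.* Write $\Gamma=\Gamma(f^\star)$. If $n=1$, then $\bar f=\sum_f\pi(f)f$ and $d(\bar f)\le2B(1-\pi(f^\star))\le2B\Gamma$. So let $n\ge2$, which gives $\Gamma>\frac12$.

With $s_t=\operatorname{sign}(f_t(X_t)-f^\star(X_t))$, the regrets against $f^\star$ in round $t$ are

$$r_t^A=(f_t(X_t)-f^\star(X_t))\,q_t,\qquad r_t^B=(f_t(X_t)-Y_t)(s_t-q_t).$$

Put $V_t=(r_t^A)^2+(r_t^B)^2$. Both $s_t$ and $q_t$ lie in $[-1,1]$ and are determined by $D_{t-1}$ and $X_t$. By the definition of $f^\star$ and by (2),

$$\mathbb E_t[r_t^A+r_t^B]=d(f_t),\qquad\mathbb E_t[V_t]\le4v+10B\,d(f_t).\tag{4}$$

Fix $0<\lambda\le1/(80B)$ and let $U_t=\lambda(r_t^A+r_t^B)-\lambda^2V_t$. All losses lie in $[-2B,2B]$, so all one-round regrets lie in $[-4B,4B]$. Lemma 4 in Appendix B, applied to each learner, gives the deterministic bound

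$$\sum_{t=1}^nU_t\le12\log\frac{3(1+\log n)}{\pi(f^\star)}\le40\Gamma-\log(1/\delta).\tag{5}$$

Since $|\lambda r_t^A|,|\lambda r_t^B|\le\frac1{20}$, we have $|U_t|\le1$ and $U_t^2\le3\lambda^2V_t$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, and then (4),

$$\mathbb E_t[e^{-U_t}]\le1-\lambda d(f_t)+4\lambda^2\mathbb E_t[V_t]\le\exp\!\big(16\lambda^2v-\tfrac\lambda2d(f_t)\big).$$

By the tower rule, $\exp\sum_t\big(\frac\lambda2d(f_t)-16\lambda^2v-U_t\big)$ has expectation at most one. By Markov's inequality, it is at most $1/\delta$ with probability at least $1-\delta$. On this event, convexity of $d$ and (5) give

$$d(\bar f)\le\frac1n\sum_{t=1}^nd(f_t)\le32\lambda v+\frac{80\Gamma}{\lambda n}.$$

Choose $1/\lambda=\max\{80B,\sqrt{nv/\Gamma}\}$. □

## 5 Conclusion

The prior-dependent second-order bound (1) follows from a finite-class selection lemma used twice. In this proof, the $\log\log n$ term is the logarithm of the number of finalists. The price of the simpler argument is computation: a tournament compares all pairs of candidates, whereas the two-learner estimator takes time linear in $|\mathcal F|$. For that estimator, the probabilistic part of the analysis reduces to one exponential moment. We have not addressed the empirical bounds or the general convex losses that van der Hoeven [2026] also treats.

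## A Concentration Inequality

The only result we import is Bernstein's inequality [Boucheron et al., 2013, Section 2.8]. Let $Z_1,\dots,Z_m$ be i.i.d. with $|Z_1-\mathbb E[Z_1]|\le b$ and variance at most $w$. Then for every $L>0$, with probability at least $1-2e^{-L}$,

$$\Big|\frac1m\sum_{i=1}^mZ_i-\mathbb E[Z_1]\Big|\le\sqrt{\frac{2wL}{m}}+\frac{2bL}{3m}.$$

Lemma 1 uses this with $b=4B$.

## B Squint+L at a Fixed Learning Rate

This appendix is needed only for Theorem 3. We first recall the algorithm of Mhammedi et al. [2019]. For plays $p_t$ and losses $\ell_t$, let

$$r_t(f)=\sum_gp_t(g)\ell_t(g)-\ell_t(f),\qquad b_t=\sup_f|r_t(f)|,\qquad M_t=\max_{s\le t}b_s.$$

Squint+L plays $\pi$ up to and including the first round $\tau_1$ with $b_{\tau_1}>0$. Given $\tau_j$, the next restart $\tau_{j+1}$ is the first $t>\tau_j$ with $M_t/M_{\tau_j}>\sum_{s\le t}b_s/M_s$, where $0/0=0$. Put $a_t=1/(2M_t)$ and define the clipped regrets $\bar r_t=r_tM_{t-1}/M_t$. In rounds $\tau_j<t\le\tau_{j+1}$ the algorithm plays

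$$p_t(f)\propto\pi(f)\int_0^{a_{t-1}}W_{t-1}(f,\eta)\,d\eta,\qquad W_t(f,\eta)=\exp\sum_{\tau_j<s\le t}\big(\eta\bar r_s(f)-\eta^2\bar r_s(f)^2\big).$$

The potential used below is due to Koolen and van Erven [2015], the clipping to Cutkosky [2019], and the shrinking range of rates and the restart argument to Mhammedi et al. [2019]. Because $\lambda$ is fixed, we can omit their tuning of the rate to the realized regret and variance.

**Lemma 4.** *Suppose that $M_n\le b$, and let $\Lambda=\log\big(3(1+\log n)/\pi(f^\star)\big)$. For every $0<\lambda\le1/(2b)$,*

$$\sum_{t=1}^n\big(\lambda r_t(f^\star)-\lambda^2r_t(f^\star)^2\big)\le6\Lambda.$$

*Proof.* We may assume that $M_n>0$. Let $\tau_1<\dots<\tau_J$ be the starts and restarts up to round $n$, and set $\tau_{J+1}=n+1$. Fix $j\le J$ and let $u=\tau_{j+1}-1$. The restart rule gives $M_u\le nM_{\tau_j}$. For $\tau_j\le t\le u$ define

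$$\Phi_t=\sum_f\pi(f)\int_0^{a_t}\frac{W_t(f,\eta)-1}{\eta}\,d\eta.$$

The integrand is bounded uniformly in $f$ and $\eta$, so the sum converges, and $\Phi_{\tau_j}=0$.

For $\eta\le a_{t-1}$ we have $|\eta\bar r_t|\le\frac12$. The inequality $e^{x-x^2}\le1+x$ for $x\ge-\frac12$ therefore gives $W_t\le W_{t-1}+\eta W_{t-1}\bar r_t$. Integrated against $\pi(f)\,d\eta/\eta$ over $(0,a_{t-1}]$, the last term is proportional to $\sum_fp_t(f)r_t(f)=0$. Since $W_t\ge0$, lowering the upper limit from $a_{t-1}$ to $a_t$ adds at most $\log(M_t/M_{t-1})$. Hence $\Phi_u\le\log(M_u/M_{\tau_j})\le\log n$.

For $\eta\le a_u$ we have $W_u-1\ge\log W_u\ge-n\eta/a_u$, and so $W_u-1+\min\{1,n\eta/a_u\}\ge0$. Integrating this nonnegative function against $\pi(f)\,d\eta/\eta$ over $(0,a_u]$ gives $\Phi_u+1+\log n\le1+2\log n$. Keep only $f=f^\star$ and $\eta\in[\lambda/2,\lambda]$. Some $\eta$ in this interval must then satisfy

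$$W_u(f^\star,\eta)\le1+\frac{1+2\log n}{\pi(f^\star)\log2}\le e^\Lambda.$$

Take logarithms, multiply by $\lambda/\eta\le2$, and use $\eta\le\lambda$ and $|\bar r_t|\le|r_t|$ to obtain

$$\sum_{\tau_j<t<\tau_{j+1}}\big(\lambda\bar r_t(f^\star)-\lambda^2r_t(f^\star)^2\big)\le2\Lambda.\tag{6}$$

Apply (6) with $j=J$ and, if $J\ge2$, with $j=J-1$. Three contributions to $\sum_tr_t(f^\star)$ remain, and each is at most $b$:

- Round $\tau_J$ contributes at most $b$.
- Undoing the clipping costs at most $\sum_t(M_t-M_{t-1})\le b$.
- If $J=1$, the rounds before $\tau_1$ contribute nothing. If $J\ge2$, the restart rule bounds the early rounds by

$$\sum_{t\le\tau_{J-1}}b_t\le M_{\tau_{J-1}}\sum_{t\le\tau_J}\frac{b_t}{M_t}<M_{\tau_J}\le b.$$

The sum in the lemma is therefore at most $4\Lambda+3\lambda b\le4\Lambda+\frac32\le6\Lambda$. □
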